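# EQUIVALENCE OF INFLUENCE DIAGRAMS ON INFINITELY MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An influence diagram is an acyclic directed graph asserting that each node is conditionally independent of its nondescendants given its parents. We give a necessary and sufficient graphical condition for two diagrams on a set of any cardinality to be equivalent. The finite criterion, equality of adjacencies and immoralities, remains necessary but is not sufficient, even for decomposable diagrams. It is sufficient when the diagrams also agree in two respects concerning infinite backward paths, and together these conditions characterize the equivalences that survive the addition of unrelated variables. Smith's decomposition theorem is shown to hold unchanged for connected, locally finite diagrams. Sufficiency uses only Smith's three properties of conditional independence and a continuity property, with no positivity condition. Necessity is proved by constructing random variables.

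*Key words and phrases.* Conditional independence, decomposable graphs, infinite graphs, influence diagrams, Markov equivalence.

## 1. Introduction

A client usually describes a process one variable at a time, naming for each the variables on which it directly depends. When the process is a time series, a lattice system or a pedigree, there may be no first variable, and the resulting influence diagram is infinite. The statistician may still wish to redraw it, for instance to reason from effects to causes. Two difficulties then arise.

1. Apparently unrelated parts of the diagram may share information inherited from the infinite past. An independence read off by the finite rules need not follow from what the client said.
2. A redrawn diagram may assert more, or less, than the original, although the same redrawing is harmless on every finite subgraph.

The finite theory is well understood. Smith (1989, Theorem 7.1) proved from three properties of conditional independence (c.i.) that two decomposable diagrams with the same adjacencies are equivalent. Verma and Pearl (1990b) and Frydenberg (1990) removed decomposability: two finite diagrams are equivalent exactly when they have the same adjacencies and the same immoralities, that is, the same configurations $x\to w\leftarrow y$ with $x,y$ nonadjacent. The statements implied by a finite diagram are those given by $d$-separation [Verma and Pearl (1990a), Geiger and Pearl (1990), Lauritzen, Dawid, Larsen and Leimer (1990)]. Chickering (1995, 2002) described equivalence and implication by elementary changes of edges. The equivalence theory has since been carried to mixed graphs [Zhang and Spirtes (2005), Meek and Sadeghi (2026)] and to density operators [Lauritzen and Zwiernik (2026)]. All these results concern finite graphs.

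For infinite undirected graphs, Montague and Rajaratnam (2018) relate the pairwise, local and global Markov properties through a strengthened intersection axiom. For infinite directed graphs, Hochsprung, Runge and Gerhardus (2024) prove a $d$-separation property for solutions of stochastic difference equations, under assumptions on the process. We know of no earlier characterization of equivalence for infinite diagrams.

Theorem 7.1 below gives one. It places no restriction on the number of nodes, on their degrees, or on decomposability, and it reduces to the Verma–Pearl criterion on a finite set. Two simpler criteria follow. Call an infinite path $r_0\leftarrow r_1\leftarrow\cdots$ a *ray*, and call $x$ a *remote ancestor* of $r_0$ if it is an ancestor of every node of such a ray.

Theorem 7.2 shows that two diagrams are equivalent, and remain so whatever unrelated diagram is adjoined to both, if and only if they have the same adjacencies, immoralities and remote ancestors and no ray of either is reversed in the other. Theorem 7.3 treats diagrams without remote ancestors. For these, a ray can be reversed without changing the model only when, in each diagram, the ancestors of some node form a decomposable graph that meets every ray. Section 8 applies these results to decomposable diagrams and to time series.

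Sections 2–4 set up the problem. Sections 5 and 6 supply the two tools, a test for whether a diagram implies a given statement and a comparison of diagrams that satisfy the finite criterion.

## 2. Four properties of conditional independence

Let $V$ be any set. A *c.i. structure* on $V$ is a relation $A\perp\!\!\!\perp B\mid C$ between subsets of $V$ with the following properties. The first three are those of Dawid (1979), in the form used by Smith (1989).

**PROPERTY 1.** $A\perp\!\!\!\perp B\mid B\cup C$.

**PROPERTY 2.** $A\perp\!\!\!\perp B\mid C$ if and only if $B\perp\!\!\!\perp A\mid C$.

**PROPERTY 3.** $A\perp\!\!\!\perp B\cup D\mid C$ if and only if both $A\perp\!\!\!\perp B\mid C\cup D$ and $A\perp\!\!\!\perp D\mid C$.

**PROPERTY 4.** If $A_i,B_i,C_i$ increase with $i$ in a directed set, and $A_i\perp\!\!\!\perp B_i\mid C_i$ for every $i$, then $\bigcup A_i\perp\!\!\!\perp\bigcup B_i\mid\bigcup C_i$.

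Property 4 is automatic for finite $V$. It holds for any family $(X_v)$ of random variables by a familiar martingale argument [compare Florens, Mouchart and Rolin (1990)]. Indeed, for events $\Gamma\in\sigma(X_{A_j})$ and $\Delta\in\sigma(X_{B_j})$, and $i\ge j$,

$$\Pr(\Gamma\cap\Delta\mid X_{C_i})=\Pr(\Gamma\mid X_{C_i})\Pr(\Delta\mid X_{C_i}).$$

Each of these conditional probabilities converges in $L^2$ as $i$ increases, and a monotone class argument gives the result. Property 4 also holds for c.i. defined by best linear estimates, because projections onto increasing subspaces of a Hilbert space converge strongly.

We write $v$ for $\{v\}$, and often use Property 2 without comment.

## 3. Influence diagrams on infinite sets

Let $G$ be a directed graph on $V$ with no directed cycle. Write $u\le v$ if there is a finite directed path, possibly of length zero, from $u$ to $v$. Write $u<v$ if also $u\ne v$. Put

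$$\operatorname{An}(S)=\{u:u\le s\text{ for some }s\in S\},\qquad \operatorname{De}(v)=\{u:v\le u\},\qquad Q(v)=V\setminus\operatorname{De}(v).$$

Let $P(v)$ be the set of parents, or direct predecessors, of $v$. The *family* of $v$ is $P(v)\cup v$. A set $U$ is *ancestral* if $\operatorname{An}(U)=U$. A subscript indicates the graph when necessary.

A c.i. structure *obeys* the *influence diagram* (I.D.) $G$ if

$$v\perp\!\!\!\perp Q(v)\mid P(v)\qquad\text{for every }v\in V.\tag{3.1}$$

This is the form of the definition in Theorem 5.1 of Smith (1989), which needs no numbering of the nodes. By Properties 1 and 3, $Q(v)$ may be replaced in (3.1) by $Q(v)\setminus P(v)$.

Write $G\Rightarrow H$ if every c.i. structure obeying $G$ obeys $H$, and $G\equiv H$ if also $H\Rightarrow G$. Theorem 5.3 will show that these relations are unchanged if only families of real random variables are admitted.

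Two I.D.'s are *similar* if they have the same adjacencies, and *matched* if they also have the same immoralities. An I.D. is *decomposable* if it has no immorality. Similar decomposable I.D.'s are therefore matched. They need not be equivalent.

**EXAMPLE 3.1.** Let $G$ consist of the chains $x_0\leftarrow x_1\leftarrow\cdots$ and $y_0\leftarrow y_1\leftarrow\cdots$, and obtain $H$ by reversing all edges. With independent standard normal variables $Z,\varepsilon_m,\varepsilon'_m$, assign to $x_n$ and $y_n$ the variables

$$X_n=Z+\sum_{m\ge n}2^{-m}\varepsilon_m,\qquad Y_n=Z+\sum_{m\ge n}2^{-m}\varepsilon'_m.$$

They obey $G$. They do not obey $H$, which asserts that $X_0$ and $Y_0$ are independent.

**EXAMPLE 3.2.** Let $G$ have edges $t\to u$, $u\to x_n$ and $x_{n+1}\to x_n$, for $n\ge0$. Obtain $H$ by reversing only $t\to u$. Both graphs are connected and decomposable. Assign $X_n$ to $x_n$, $Z$ to $t$, and a further independent normal variable to $u$. These variables obey $G$, but violate the statement $t\perp\!\!\!\perp x_0\mid u$ of $H$.

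All finite-dimensional densities in these examples are strictly positive. In the second, the reversed edge satisfies the conditions of Smith's Corollary 6.3, so even the elementary step of the finite theory can fail.

**NOTE.** Property 4 cannot be omitted from what follows. On a single one-sided chain, declare $A\perp\!\!\!\perp B\mid C$ when $A\subseteq C$, or $B\subseteq C$, or $A\cup B\cup C$ is finite and $A\cap B\subseteq C$. This relation has Properties 1–3. It satisfies (3.1) for $x_0\to x_1\to\cdots$ but not for $x_0\leftarrow x_1\leftarrow\cdots$, although these I.D.'s are equivalent by Corollary 8.1.

## 4. Rays and deep components

A *ray* is an infinite path $r_0\leftarrow r_1\leftarrow\cdots$. Any sequence $s_0>s_1>\cdots$ can be filled in to a ray. Write $x\ll v$, and call $x$ a *remote ancestor* of $v$, if some ray with $r_0=v$ lies in $\operatorname{De}(x)$. Clearly $x\ll v\le v'$ implies $x\ll v'$. A ray of $G$ is *reversed* in $H$ if each of its edges occurs in $H$ with the opposite direction.

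The *moral graph* of an ancestral set $U$ joins two nodes whenever both belong to the family of a node of $U$. Fix $C\subseteq V$. The *$C$-components* of $U$ are the connected components that remain when the nodes of $C$ are deleted from this graph. Each $C$-component of an ancestral subset of $U$ lies in a $C$-component of $U$.

**DEFINITION.** A *descent* is a sequence $(S_n,K_n)$, $n\ge0$, such that:

1. $S_n$ is finite, and each node of $S_{n+1}$ is a proper ancestor of a node of $S_n$;
2. $K_n$ is a $C$-component of $\operatorname{An}(S_n)$, and $K_{n+1}\subseteq K_n$.

A $C$-component $K$ of $U$ is *deep* if some descent has $S_0\subseteq U$ and $K_0\subseteq K$.

Given a descent, attach each pair $(n+1,s')$, $s'\in S_{n+1}$, to one pair $(n,s)$ with $s\in S_n$ and $s'<s$. This makes a forest whose levels are finite and nonempty. A *branch* is an infinite sequence of pairs, each attached to the one before it. We use König's lemma in the following form. If a set of pairs meets every level $n\ge m$, and contains with each pair of level $n>m$ the pair to which it is attached, then it contains a branch starting at level $m$.

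**LEMMA 4.1.** *Let $K$ be a $C$-component of an ancestral set $U$, and let $(S_n,K_n)$ be any descent.*

(a) *If $x\in\operatorname{An}(S_n)$ for all $n$, there is a branch $(n,s_n)$, $n\ge0$, with $x<s_n$ for all $n$. In particular $x\ll s_0$.*

(b) *If $K$ contains a ray, or a remote ancestor of a node of $U$, then $K$ is deep. The converse holds when $C$ is finite.*

(c) *If $L\supseteq K_0$ induces a connected subgraph of $G$ without immoralities, then $L$ contains a ray or a remote ancestor of a node of $S_0$.*

**PROOF.** (a) Apply König's lemma to the pairs with $x\le s$. Then $x\le s_{n+1}<s_n$.

(b) Take $S_n=\{r_n\}$ for the ray concerned. Let $K_n$ be the $C$-component of $\operatorname{An}(r_n)$ containing $r_n$ in the first case, and the remote ancestor in the second.

Conversely, let $C$ be finite and take a descent with $S_0\subseteq U$ and $K_0\subseteq K$. Put $Z=\bigcap_n\operatorname{An}(S_n)$, an ancestral set. If $K$ meets $Z$, apply (a). Otherwise choose $m$ with $C\cap\operatorname{An}(S_m)\subseteq Z$. A directed path in $\operatorname{An}(S_m)$ that starts in $K$ avoids $Z$, hence avoids $C$, and so stays in $K$. Thus the pairs $(n,s)$ with $n\ge m$ and $s\in K$ satisfy the hypothesis of König's lemma. The resulting branch fills in to a ray in $K$.

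(c) If every node of $L$ has a parent in $L$, there is a ray in $L$. Otherwise let $x\in L$ have none. A shortest path in $L$ from $x$ to another node is chordless, so it has no collider. Its first edge points away from $x$, so it is directed. Hence $x$ is an ancestor of every node of every $K_n$, and (a) applies. □

**LEMMA 4.2.** *Suppose $W=\operatorname{An}(w)$ induces a decomposable graph.*

(a) *Any two nodes of $W$ are comparable under $\le$.*

(b) *If $p\to q$ and $p<z<q$ in $W$, then $p\to z$.*

(c) *If $G$ has no remote ancestors, $z\in W$, and $(s_n)$ is a ray in $W$, then $s_n<z$ for all large $n$.*

**PROOF.** For (a), use induction on the total length of two directed paths from the given nodes to a common endpoint in $W$. The case of a path of length zero is clear. Otherwise the penultimate nodes are equal or adjacent, and one of them is a common endpoint of two paths of smaller total length.

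For (b), move backwards along a directed path from $z$ to $q$. At each step, decomposability and acyclicity make $p$ a parent of the next node.

For (c), $z$ is comparable with every $s_n$ and is not an ancestor of all of them. □

## 5. The statements implied by a diagram

Fix $C$ and a c.i. structure obeying $G$. Call a set $K\subseteq U\setminus C$ *free* in the ancestral set $U$ if

$$K\perp\!\!\!\perp U\setminus(K\cup C)\mid C\cap U.$$

**LEMMA 5.1.** *Every union of $C$-components of $U$, none of which is deep, is free in $U$.*

**PROOF.** We make three observations.

First, a union of disjoint free sets is free. For two such sets $K,K'$, put $R=U\setminus(K\cup K'\cup C)$. Property 3 gives $R\perp\!\!\!\perp K\mid (C\cap U)\cup K'$ and $R\perp\!\!\!\perp K'\mid C\cap U$, and hence $R\perp\!\!\!\perp K\cup K'\mid C\cap U$. For an arbitrary union, apply Property 4 to its finite subunions, keeping fixed the part of $U\setminus C$ outside the whole union.

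Second, suppose a union $K$ of $C$-components of $U$ is not free. By Property 4 there is a finite $S\subseteq U$ such that $K\cap\operatorname{An}(S)$ is not free in $\operatorname{An}(S)$. By the first observation, $K$ contains a $C$-component of $\operatorname{An}(S)$ that is not free there.

Third, let $S$ be finite and let $K$ be a $C$-component of $\operatorname{An}(S)$ that is not free. Let $U'$ be the set of proper ancestors of nodes of $S$. We claim that $K\cap U'$ is not free in $U'$.

Suppose it is, and put $L=\operatorname{An}(S)\setminus(K\cup C)$. Restore the finitely many nodes of $\operatorname{An}(S)\setminus U'$ one at a time. When $v$ is added to the current set $W$, we have $P(v)\subseteq W\subseteq Q(v)$. Writing a subscript $W$ for intersection with $W$, assume inductively that

$$K_W\perp\!\!\!\perp L_W\mid C_W.$$

The family of $v$ avoids $K$ or avoids $L$; by symmetry, say it avoids $L$. Then (3.1) and Property 3 give $v\perp\!\!\!\perp L_W\mid K_W\cup C_W$, and therefore $K_W\cup v\perp\!\!\!\perp L_W\mid C_W$. If $v\in C$, Property 3 moves $v$ into the conditioning set. This completes the inductive step and makes $K$ free, a contradiction.

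Starting with a component that is not free and using the second and third observations alternately, we obtain a descent. Thus components that are not deep are free, and so are their unions. □

For the converse we use parity constructions. The idea of a random element that is present throughout the past, but is not generated by the innovations, is that of Tsirel'son's equation [Yor (1992)].

A *linear model* is a countable vector space $E$ over the field of two elements, with a subspace $E_v$ for each node. Put $E_A=\sum_{v\in A}E_v$. Assign independent fair bits to a basis of $E$ and extend linearly. Let $X_v$ record the bits assigned to $E_v$; it can be coded as a real random variable. Linearly independent vectors receive independent bits. Consequently

$$X_A\perp\!\!\!\perp X_B\mid X_C\quad\Longleftrightarrow\quad E_{A\cup C}\cap E_{B\cup C}=E_C.\tag{5.1}$$

Indeed, if equality holds, extend a basis of $E_C$ to bases of the other two spaces; their union is linearly independent. If it fails, some fair bit independent of $X_C$ is a function of $X_{A\cup C}$ and also of $X_{B\cup C}$.

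**LEMMA 5.2.** *Let $K$ be a deep $C$-component of $U=\operatorname{An}(T)$ containing a node $a\in T$. There are a linear model obeying $G$ and a vector $\rho\in E_T\setminus E_{V\setminus K}$ such that, for every $v$,*

$$\rho\in E_{Q(v)\cup v}\quad\Longrightarrow\quad\rho\in E_{Q(v)}.\tag{5.2}$$

**PROOF.** Take a descent witnessing that $K$ is deep, and choose $a_n\in K_n$. Join $a$ to $a_0$ within $K$ in the moral graph of $U$. Join $a_n$ to $a_{n+1}$ within $K_n$ in the moral graph of $\operatorname{An}(S_n)$. Let $K^*$ be the countable set of nodes on these paths.

Begin with the vector space having basis $\xi_k$, $k\in K^*$, and $\eta_{n,s}$, $s\in S_n$. Put $\xi_v=0$ for $v\notin K^*$. Let $D_v$ be spanned by the sums $\xi_k+\xi_{k'}$ for which $k,k'\in K^*$ both belong to the family of some $w\le v$. Summing along the chosen paths, we can write

$$\xi_{a_n}+\xi_{a_{n+1}}=\sum_{s\in S_n}d_{n,s},\qquad d_{n,s}\in D_s.$$

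Let $E$ be the quotient by the vectors

$$R_{n,s}=\eta_{n,s}+d_{n,s}+\sum_{s'}\eta_{n+1,s'},$$

where the sum is over pairs $(n+1,s')$ attached to $(n,s)$. Let $E_v$ be spanned by the images of $\xi_v$, of $D_v$, and of the $\eta_{n,s}$ with $s\le v$.

*The model obeys $G$.* The definitions and the relations $R_{n,v}$ give

$$E_v\subseteq E_{P(v)}+\langle\xi_v\rangle.$$

By (5.1), it suffices to show that $\xi_v\notin E_{Q(v)}$ when $v\in K^*$. Otherwise, before taking the quotient,

$$\xi_v=g+\sum_{(n,s)\in J}R_{n,s},$$

where $J$ is finite and $g$ involves only basis vectors indexed by nodes of the ancestral set $Q(v)$. If $J$ contains a pair with $s\in\operatorname{De}(v)$, take one with least $n$. Its vector $\eta_{n,s}$ occurs exactly once on the right, which is impossible. So every pair in $J$ has $s\in Q(v)$. But then $\xi_v$ does not occur on the right, again a contradiction.

*The vector $\rho$.* Summing the relations at level $n$ shows that

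$$\rho=\xi_{a_n}+\sum_{s\in S_n}\eta_{n,s}$$

does not depend on $n$ in $E$. Taking $n=0$ and using the path from $a$ to $a_0$ gives $\rho\in E_T$. The linear functional $\lambda$ equal to $1$ on each basis vector $\xi_k$ and $0$ on each $\eta_{n,s}$ annihilates the relations. It vanishes on $E_{V\setminus K}$, while $\lambda(\rho)=1$. Hence $\rho\notin E_{V\setminus K}$.

*Proof of* (5.2). If $v\notin\operatorname{An}(S_n)$ for some $n$, then $\operatorname{An}(S_n)\subseteq Q(v)$ and $\rho\in E_{Q(v)}$. Otherwise Lemma 4.1(a) gives a branch $(n,s_n)$ with $v<s_n$. The functional equal to $1$ on the $\eta_{n,s_n}$ and $0$ on the other basis vectors annihilates the relations. It vanishes on $E_{Q(v)\cup v}$ and equals $1$ at $\rho$. So the premise of (5.2) is false. □

**THEOREM 5.3.** *Let $A,B,C$ be pairwise disjoint, and put $U=\operatorname{An}(A\cup B\cup C)$. The following are equivalent.*

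(i) *$A\perp\!\!\!\perp B\mid C$ in every c.i. structure obeying $G$.*

(ii) *$X_A\perp\!\!\!\perp X_B\mid X_C$ for every family of real random variables obeying $G$.*

(iii) *No $C$-component of $U$ meets both $A$ and $B$, and at least one of $A,B$ meets no deep $C$-component of $U$.*

The first half of (iii) is the moral graph criterion of Lauritzen, Dawid, Larsen and Leimer (1990).

**PROOF.** If (iii) holds and, say, $A$ meets no deep component, apply Lemma 5.1 to the union of the components meeting $A$. This gives (i), which implies (ii). Now suppose (iii) fails, and put $T=A\cup B\cup C$.

Suppose first that a component contains $a\in A$ and $b\in B$. Use the construction of Lemma 5.2 with $K^*$ the nodes of a path from $a$ to $b$ in that component, and with no $\eta$'s or relations. The model obeys $G$ as before. Summing along the path gives

$$\xi_a+\xi_b=\alpha+\beta,\qquad \alpha\in\sum_{v\in A}D_v,\quad\beta\in\sum_{v\in B\cup C}D_v.$$

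The vector $\xi_a+\alpha=\xi_b+\beta$ lies in $E_{A\cup C}\cap E_{B\cup C}$. It has $\lambda$-value $1$, so it is not in $E_C$. Thus (ii) fails.

Otherwise there are deep components $K$ and $L$, the first meeting $A$ but not $B$, and the second meeting $B$ but not $A$. Take the direct sum of the two models given by Lemma 5.2, and let $\rho$ be the sum of their distinguished vectors. This model obeys $G$ and satisfies (5.2). Moreover

$$\rho\in E_T,\qquad \rho\notin E_{A\cup C},\qquad\rho\notin E_{B\cup C}.\tag{5.3}$$

Now take the quotient by $\rho$. Suppose $e\in E_{P(v)\cup v}$ and $f\in E_{Q(v)}$ have the same image. Then either $e=f$, or $e+f=\rho$ and (5.2) gives $\rho\in E_{Q(v)}$. In both cases $e\in E_{Q(v)}$, so $e\in E_{P(v)}$. The quotient therefore obeys $G$.

Write $\rho=\alpha+\beta$ with $\alpha\in E_{A\cup C}$ and $\beta\in E_{B\cup C}$. These vectors have the same image. If it lay in the image of $E_C$, then $\alpha$ or $\beta$ would belong to $E_C$, contradicting (5.3). By (5.1), (ii) fails. □

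## 6. Matched diagrams

The first two lemmas adapt arguments from the finite theory.

**LEMMA 6.1.** *Equivalent I.D.'s are matched.*

**PROOF.** Let $G\equiv H$, and let $u,v$ be nonadjacent in $H$. Name them so that $u\in Q_H(v)$. Then $G$ implies $v\perp\!\!\!\perp u\mid P_H(v)$. By Theorem 5.3, $u$ and $v$ are nonadjacent in $G$, and have no common child in $G$ belonging to $P_H(v)$. By symmetry the graphs are similar.

If $u\to w\leftarrow v$ in $G$, it follows that $v\to w$ in $H$. Also $u\to w$ in $H$, since $u\in Q_H(v)$. Symmetry completes the proof. □

For the rest of this section $G$ and $H$ are matched. A chordless path then has the same colliders in both.

Write $x\prec t$ if there is an immorality $x\to w\leftarrow y$ with $w\le t$. Call two nodes *linked* if they have a common ancestor.

**LEMMA 6.2.** *The relation $\prec$ is the same in $G$ and $H$, and so is the relation of being linked.*

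**PROOF.** Let $x\to w\leftarrow y$ be an immorality with $w\le_G t$. Among directed paths in $G$ from a common child of $x,y$ to $t$, choose a shortest one, $w_0\to\cdots\to w_k=t$. It is chordless, and $x\to w_0\leftarrow y$ is an immorality of $H$.

If $k\ge1$, then $w_1$ is nonadjacent to one of $x,y$. Otherwise acyclicity would make it a common child. Thus $w_0\to w_1$ in $H$, since the opposite direction would create a new immorality. The same reason then forces every later edge to retain its direction. Hence $x\prec t$ in $H$.

Two nodes are linked exactly when some path without colliders joins them. A shortest such path is chordless, since any chord gives a shorter one. It therefore has no colliders in the other graph. □

We shall use two consequences. If $x\prec t$, then $x<t$ in both graphs. If $x\prec t$ and $t\le t'$ in either graph, then $x\prec t'$.

**LEMMA 6.3.** *If the nodes of a ray of $G$ induce no immorality, then some subsequence is a ray of $G$ that is either a ray of $H$ or reversed in $H$.*

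**PROOF.** Suppose a node of the ray has infinitely many $G$-parents on it. These are pairwise adjacent. By Ramsey's theorem they contain an infinite set on which the directions in $G$ and $H$ always agree or always disagree. This set gives the subsequence.

Otherwise start at $r_0$ and repeatedly pass to the $G$-parent on the ray having greatest index. The result is a chordless ray, which has no collider in $H$. Either all its edges keep their direction, or they are all reversed from the first reversed edge onwards. □

To test the statement that $H$ makes at a node $a$, put

$$C=P_H(a),\quad B=Q_H(a)\setminus C,\quad T=Q_H(a)\cup a,\quad U=\operatorname{An}_G(T),\quad N=U\setminus Q_H(a).\tag{6.1}$$

The sets $N,B,C$ partition $U$, and $a\in N\subseteq\operatorname{De}_H(a)$. No node of $T$ is a proper $H$-descendant of a node of $N$.

**DEFINITION.** The node $a$ is *displaced in $G$* if $N$ contains a ray of $G$, or a remote ancestor in $G$ of a node of $T$.

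**LEMMA 6.4.** *In $G$, the set $N$ is a $C$-component of $U$ and induces no immorality. It is deep if and only if $a$ is displaced in $G$.*

**PROOF.** We cannot have $x\prec t$ with $x\in N$ and $t\in T$, since this would give $x<_H t$. Thus no immorality with its collider in $U$ has a parent in $N$. In particular, every moral edge of $U$ with an endpoint in $N$ is an edge of $G$.

For $x\in N$, take a shortest directed path from $a$ to $x$ in $H$. It is chordless, so it has no collider in $G$. Each of its nodes is therefore a $G$-ancestor of $a$ or of $x$, and lies in $N$. So $N$ induces a connected subgraph.

If an edge joined $N$ to $B$, there would be a chordless path from $a$ to a node $b\in B$ with all other nodes in $N$. It has no collider, by the first paragraph. In $H$ its first edge points away from $a$, because the path avoids $C$. Hence $a<_H b$, a contradiction. This proves that $N$ is a component.

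The last assertion follows from Lemma 4.1(b) and (c). □

## 7. A decomposition theorem for infinite influence diagrams

**DEFINITION.** For matched $G,H$, the node $a$ is *obstructed in $G$* if it is displaced in $G$ and, in the notation (6.1), $U$ has a deep $C$-component in $G$ other than $N$. Displacement and obstruction in $H$ are defined by exchanging the graphs.

When every node has finitely many parents, Lemma 4.1(b) expresses this definition entirely in terms of rays and remote ancestors.

**THEOREM 7.1** (Equivalence of arbitrary I.D.'s). *Let $G,H$ be I.D.'s on the same set. Then $G\equiv H$ if and only if they are matched and no node is obstructed in either. For matched I.D.'s, $G\Rightarrow H$ if and only if no node is obstructed in $G$.*

**PROOF.** Suppose the graphs are matched. The statement of $H$ at $a$ is $a\perp\!\!\!\perp B\mid C$. By Lemma 6.4, the component containing $a$ is $N$, and the remaining components partition $B$. By Theorem 5.3, $G$ fails to imply the statement exactly when $N$ and another component are both deep. By Lemma 6.4 this means that $a$ is obstructed in $G$. Together with Lemma 6.1, this proves both assertions. □

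A finite graph has no rays, so the theorem contains those of Smith and of Verma and Pearl.

In an infinite graph, equivalence can depend on what else is in the model. The two directions of one chain are equivalent, but cease to be so when a separate ray is adjoined. Write $G+F$ for the disjoint union of $G$ and $F$.

**THEOREM 7.2.** *For I.D.'s $G,H$ on the same set, the following are equivalent.*

(i) *$G+F\equiv H+F$ for every I.D. $F$, including the empty one.*

(ii) *$G+F\equiv H+F$ when $F$ is a single ray.*

(iii) *$G$ and $H$ are matched, their relations $\ll$ coincide, and no ray of either is reversed in the other.*

**PROOF.** Clearly (i) implies (ii). Assume (ii), and let $y$ be the initial node of the ray $F$. The graphs are matched by Lemma 6.1.

Suppose a ray $(r_n)$ of $G$ is reversed in $H$. Then $H+F$ implies $r_0\perp\!\!\!\perp y\mid P_H(r_0)$. Both $(r_n)$ and $F$ avoid the conditioning set. In $G+F$, therefore, $r_0$ and $y$ lie in deep components, contradicting Theorem 5.3.

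Next suppose $x\ll_G v$ but not $x\ll_H v$. Put $C=\operatorname{An}_H(\{x,v\})\setminus x$, and consider the statement $x\perp\!\!\!\perp y\mid C$. In $H+F$ the component of $x$ is $\{x\}$. It is not deep, since Lemma 4.1(a) would give $x\ll_H v$ or the impossible $x\ll_H x$. So $H+F$ implies the statement. In $G+F$ the components of $x$ and $y$ are both deep, because $v\in C$. This contradiction, and symmetry, prove (iii).

Condition (iii) is preserved by adjoining $F$. To obtain (i) it is enough, by Theorem 7.1 and symmetry, to show that (iii) prevents displacement in $G$. Use the notation (6.1). No $x\in N$ satisfies $x\ll_G u$ with $u\in U$, since that would give $x\ll_H t$ for some $t\in T$.

A displaced node would therefore have a ray of $G$ in $N$. By Lemmas 6.3 and 6.4, and the absence of reversed rays, $N$ would contain a ray $(s_n)$ of $H$. Then $a\ll_H s_0$, and hence $a\ll_G s_0$, which we have just excluded. □

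Neither additional condition in (iii) is redundant. Example 3.1 violates only the condition on reversed rays, and Example 3.2 only the condition on remote ancestors.

We next determine, for graphs without remote ancestors, when a reversed ray is harmless. This class includes all graphs in which only finitely many directed paths join any two given nodes.

**DEFINITION.** An I.D. has a *decomposable past* if, for some node $w$, the set $\operatorname{An}(w)$ induces a decomposable graph and meets every ray.

**THEOREM 7.3.** *Let $G,H$ be I.D.'s on the same set, neither having remote ancestors. Then $G\equiv H$ if and only if they are matched and at least one of the following holds:*

(i) *no ray of either is reversed in the other;*

(ii) *each has a decomposable past.*

**PROOF.** *Sufficiency.* Case (i) follows from Theorem 7.2. In case (ii), it suffices by Theorem 7.1 to show that, in either graph, an ancestral set has at most one deep $C$-component for any $C$.

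Let $W=\operatorname{An}(w)$ be as in the definition. Every descent has $S_n\subseteq W$ for some $n$. Otherwise König's lemma gives a branch, and hence a ray, outside $W$. For this $n$, all moral edges of $\operatorname{An}(S_n)$ are edges of the graph. Lemma 4.1(c), applied to the descent from level $n$ onwards, shows that $K_n$ contains a ray. Thus every deep component contains a ray in $W$.

Suppose $(r_n)$ and $(s_n)$ are such rays in different components. By Lemma 4.2(c), some $r_n<s_0$, and $s_j<r_n$ for large $j$. By Lemma 4.2(a), $s_{i+1}<r_n<s_i$ for some $i$. Lemma 4.2(b) gives an edge $s_{i+1}\to r_n$, a contradiction.

*Necessity.* Let $G\equiv H$. They are matched by Lemma 6.1. Suppose (i) fails, say because a ray $(r_n)$ of $G$ is reversed in $H$. Put $a=r_0$ and use (6.1). The ray lies in $N$, so $a$ is displaced. Since $a$ is not obstructed, Lemma 4.1(b) gives:

$$\text{every ray of }G\text{ that starts in }B\text{ meets }C.\tag{7.1}$$

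Call $t$ *plain* if no $x$ satisfies $x\prec t$. Equivalently, $\operatorname{An}(t)$ is decomposable. By Lemma 6.2 the plain nodes are the same in both graphs.

*Step 1. The node $a$ and all nodes of $C$ are plain.* If $x\prec a$, then $x\prec r_n$ for all $n$, because $a\le_H r_n$. This gives $x\ll_G a$, which is excluded. Ancestors of a plain node are plain.

*Step 2. Every ray of either graph contains a plain node.* Suppose $(s_n)$ does not, and work in the graph of which it is a ray. We claim that for each $m$ there are $j>m$ and $x$ with

$$s_j\le x\prec s_m.\tag{7.2}$$

Choose $x'\prec s_m$. As there are no remote ancestors, choose $j>m$ with $x'\not\le s_j$. If $s_j\le x'$, take $x=x'$. Otherwise a directed path from $x'$ to $s_m$ enters $\operatorname{De}(s_j)$ by an edge $p\to q$. The node $p$ is not a parent of $s_j$. A directed path from $s_j$ to $q$ therefore has an edge $x\to z$ such that $p$ is a parent of $z$ but not of $x$. Nor is $p$ a child of $x$, since $p\notin\operatorname{De}(s_j)$. So $x\to z\leftarrow p$ is an immorality, proving (7.2).

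Iterating (7.2) produces nodes $x_0,x_1,\dots$ with $x_{k+1}\prec x_k$. They form a strictly decreasing sequence in both graphs. Since $a$ is not a remote ancestor in $H$, some $x_k$ lies in $Q_H(a)$. Fill in $x_k,x_{k+1},\dots$ to a ray of $G$. None of its nodes is plain, so it avoids $C$ and starts in $B$. This contradicts (7.1).

*Step 3. Every ray $(s_n)$ of $G$ meets $\operatorname{An}_G(a)$.* By Step 2 we may assume $s_0$ is plain. If $s_0$ were not linked to $a$, no $s_n$ would be. By Lemma 6.2 the ray would then avoid both $\operatorname{De}_H(a)$ and $C$, contradicting (7.1). So $s_0$ and $a$ have a common $G$-ancestor $z$. Lemma 4.2(c) gives $s_n<_G z$ for large $n$. With Step 1, this proves that $G$ has a decomposable past.

*Step 4. So has $H$.* If a ray of $H$ is reversed in $G$, exchange the graphs in the preceding argument. Otherwise let $(s_n)$ be a ray of $H$, with $s_0$ plain. By Lemma 6.3 a subsequence is a ray of $G$, and by Step 3 it meets $\operatorname{An}_G(a)$. Some $s_j$ is therefore linked to $a$, also in $H$. Lemma 4.2(c), applied in $\operatorname{An}_H(s_j)$, shows that the ray meets $\operatorname{An}_H(a)$. This set is decomposable by Step 1. □

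**EXAMPLE 7.4.** The restriction on remote ancestors is needed in Theorem 7.3. Take the two rays $(x_n),(y_n)$ of Example 3.1, and make all their nodes parents of every node of a third chain $(z_n)$. Direct this chain towards $z_0$ in $G$ and away from $z_0$ in $H$. The graphs are matched, a ray is reversed, and neither has a decomposable past.

No node is displaced in $H$, and only the $z_m$ are displaced in $G$. For $a=z_m$, the set $B$ is finite and its nodes have finitely many $G$-descendants. By Lemma 4.1(a), it contains no deep component. Hence $G\equiv H$ by Theorem 7.1.

## 8. Decomposable diagrams and time series

We can now say how far Smith's theorem extends in its original form. A graph is *locally finite* if each node has finitely many neighbours. In this section, components are those of the underlying undirected graph.

**COROLLARY 8.1.** *Let $G,H$ be similar decomposable I.D.'s.*

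(a) *Suppose neither has remote ancestors. Then $G\equiv H$ if and only if no ray of either is reversed in the other, or each has at most one component containing a ray.*

(b) *If they are locally finite and have at most one infinite component, then $G\equiv H$.*

**PROOF.** For (a), we show that a nonempty decomposable graph without remote ancestors has a decomposable past exactly when at most one component contains a ray. Necessity is clear. For sufficiency, choose $w$ in that component, or anywhere if there are no rays. The initial node of any ray is joined to $w$ by a chordless path, which has no collider. The two nodes are therefore linked, and Lemma 4.2(c) shows that the ray meets $\operatorname{An}(w)$. Now apply Theorem 7.3.

For (b), it remains to exclude remote ancestors. Suppose $x$ is an ancestor of every node of a ray $(r_n)$. A directed path from $x$ to $r_0$ leaves $\bigcap_n\operatorname{An}(r_n)$ by an edge $p\to q$. By Lemma 4.2(a), $p<r_n<q$ for all large $n$. Lemma 4.2(b) gives $p\to r_n$ for all these $n$, contradicting local finiteness. □

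Examples 3.1 and 3.2 show that neither hypothesis in (b) can be dropped.

**COROLLARY 8.2.** *Two I.D.'s on the same set are equivalent if and only if they are matched, provided that either*

(a) *neither contains a ray; or*

(b) *the node set is $\mathbb Z\times\{1,\dots,d\}$ and neither has an edge pointing backwards in the time coordinate.*

**PROOF.** Necessity is Lemma 6.1. In case (a), Theorem 7.2 applies at once. In case (b), the directed paths between two given nodes lie in a finite set, so there are no remote ancestors. Every ray has an edge pointing strictly forwards in time, and this edge cannot be reversed. Theorem 7.2 applies again. □

The sufficiency assertions in Sections 7 and 8 hold for every c.i. structure, including second order processes and variables that are functionally related. The necessity assertions hold for the class of all c.i. structures and for the class of all families of real random variables. The counterexamples of Section 5 are not Gaussian, and we make no claim of necessity within the Gaussian class alone.
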